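# THE SHARP APPROXIMATION FACTOR FOR GLOBAL MINIMA OF OPTIMAL CONTROL PROBLEMS WITH VARIATIONAL STATE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking problems with an unconstrained distributed control $u$, a regularization parameter $\nu$, and a state equation $u\in\partial\Phi(y)$, where the energy $\Phi$ is convex up to a quadratic term. Such problems are in general nonconvex and nonsmooth. For convex $\Phi$ and full observation we compute a feasible pair whose cost is at most $\gamma+\varepsilon$ times the global infimum, with $\gamma=1/\arctan(3/4)\approx1.554$. The method takes $O(1/\varepsilon)$ exact solves of shifted state equations, independently of the mesh size, of $\nu$ and of $\Phi$.

This factor is optimal for the class of convex energies. Any smaller factor requires a number of solves that is exponential in the number of unknowns, and it is NP-hard to achieve for energies given by linear programs. More generally, we determine the optimal factor for every modulus of convexity $\mu$ and every lower bound $\omega$ on the observation, provided that $\omega>0$ or $\mu>0$. For limited observation and $\mu>0$ it is asymptotic to $1/(\pi\mu\sqrt\nu)$ as $\nu\to0$.

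**Key words.** optimal control problems, variational inequalities, global optimization, convex relaxation, parameter robustness, hardness of approximation

**AMS subject classifications.** 49M41, 49J40, 90C26, 65K10, 68Q17

## 1. Introduction

Let $H$ be a real Hilbert space, typically $L^2(\Omega)$ or a finite element subspace of it. We study the problem

$$
\text{Minimize}\quad J(y,u)=\frac12\|Cy-y_d\|^2+\frac\nu2\|u\|^2\quad\text{subject to}\quad u\in\partial\Phi(y), \tag{1.1}
$$

with $\nu>0$. The energy $\Phi:H\to(-\infty,\infty]$ is proper and lower semicontinuous, and $C$ is a linear map from $H$ into a Hilbert space. For some $\mu\in\mathbb R$ and $\omega\in[0,1]$ we require that

$$
\Psi=\Phi-\frac\mu2\|\cdot\|^2\ \text{ is convex},\qquad \omega\|y\|^2\le\|Cy\|^2\le\|y\|^2\quad\text{for all }y\in H, \tag{1.2}
$$

and that

$$
\omega>0\quad\text{or}\quad\mu>0. \tag{1.3}
$$

Here $\partial\Phi(y)=\mu y+\partial\Psi(y)$. Full observation corresponds to $\omega=1$, and observation on a subdomain to $\omega=0$. A pair satisfying the state equation is called feasible, and $J^*$ is the infimum of $J$ over all feasible pairs. The state equation need not be uniquely solvable. The class contains semilinear equations, including the Allen–Cahn equation, as well as the $p$-Laplacian and obstacle and friction problems.

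For a linear elliptic state equation and full observation, Schöberl and Zulehner [24] showed that (1.1) can be solved at a rate independent of the mesh size $h$ and of $\nu$. Their preconditioner is built on the state operator with a shift of size $\nu^{-1/2}$. Their analysis uses a coercivity constant $2/3$ on the kernel of the constraint. For later developments see Zulehner [26], Pearson and Wathen [20], and, for limited observation, Mardal, Nielsen and Nordaas [17].

For a nonlinear state equation, a robust solver for the linearized systems does not settle the matter, because the problem is no longer convex. Even global minimizers need not be unique, see Pighin [21]. Mignot [18] obtained global optimality for the obstacle problem when the target lies below the obstacle. Ahmad Ali, Deckelnick and Hinze [1, 2] gave tests which, when they succeed, show that a given stationary point is a global minimizer. Leyffer and Manns [16] compute lower bounds for bilinear state equations from McCormick envelopes. These results leave open how close to $J^*$ an efficient method can always get.

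We answer this question for the class (1.1)–(1.3). The unit of work is a *shifted solve*: given $\sigma>-\mu$ and $g\in H$, find the feasible pair with

$$
\sigma y+u=g. \tag{1.4}
$$

This amounts to minimizing the strongly convex function $\Phi(y)+\frac\sigma2\|y\|^2-(g,y)$. All solves are assumed to be exact. Put

$$
\kappa=\mu\sqrt\nu,\qquad \eta=\kappa+\sqrt{\kappa^2+1},\qquad \eta_0=\kappa+\sqrt{\kappa^2+\omega},
$$

so that $0<\eta_0\le\eta$, and define

$$
T=\arctan\frac{\eta}{1+2\eta_0\eta},\qquad \gamma=\frac1{2\eta_0T}. \tag{1.5}
$$

We show that $\gamma$ is the exact threshold. Every factor above $\gamma$ is achieved with a number of shifted solves that does not depend on $H$, $\Phi$ or the data. Every factor below $\gamma$ requires, in the worst case over the class, exponentially many solves in the dimension of $H$. It is also NP-hard to achieve when $\Psi$ is given by a linear program.

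For convex energies and full observation, $\gamma=1/\arctan(3/4)$ for all $\nu$, and $O(1/\varepsilon)$ solves give the factor $\gamma+\varepsilon$. The number $\arctan(3/4)=0.6435\ldots$ is the nonlinear counterpart of the constant $2/3$ in [24], in a sense explained in Section 5.

The method solves a convex relaxation and then rounds its solution to a feasible pair. This pattern is familiar from Goemans and Williamson [13], and the conversion of a worst case of a relaxation into a hardness result from Raghavendra [22]. The relaxation penalizes the Fenchel–Young gap of the state equation. Reformulations and penalties of this type are known in the control of variational inequalities, see Bergounioux [7] and Hintermüller, Löbhard and Tber [14]. We fix the weight at a value for which the penalized problem is still convex.

Estimates of the distance to the graph of a subdifferential by the gap go back to Brøndsted and Rockafellar [10]; see also Carlier [11], Bauschke, Singh and Wang [5], and Yang [25]. Combined with the triangle inequality, they give the factor 2 for $\mu=0$, $\omega=1$. The main new step here is to round along a gradient flow, run both forward and backward in time. A Wirtinger-type inequality then bounds the mean cost along the flow with the sharp constant.

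Section 2 introduces the relaxation and the rounding, and Section 3 turns them into a finite method. The lower bounds are proved in Section 4. Section 5 applies the results to problems from optimal control, and Section 6 contains concluding remarks.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for scalar products and norms. For a proper, lower semicontinuous convex function $f$, the conjugate is $f^*$ and the Moreau envelope is $e_f(x)=\min_p\{f(p)+\frac12\|x-p\|^2\}$. The minimizer is $\operatorname{prox}_f(x)$. We use the standard identities, see [4],

$$
\nabla e_f=I-\operatorname{prox}_f=\operatorname{prox}_{f^*},\qquad e_f+e_{f^*}=\tfrac12\|\cdot\|^2 .
$$

Conditions (1.2) and (1.3) are assumed throughout.

## 2. A convex relaxation and its rounding

We abbreviate

$$
\chi=\sqrt{\kappa^2+1},\qquad\chi_0=\sqrt{\kappa^2+\omega},\qquad a=2\eta_0\eta,\qquad\lambda=\eta_0\sqrt\nu .
$$

Then $\chi+\kappa=\eta$, $\chi-\kappa=1/\eta$ and $\eta\cot T=1+a$. From $T<\tan T$ we get $\gamma>1$. Moreover,

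$$
1+a>\max\{1,\eta^2\}. \tag{2.1}
$$

This is clear for $\eta\le1$. For $\eta>1$ it follows from $\eta_0\ge2\kappa=\eta-1/\eta$.

The violation of the state equation is measured by

$$
G(y,u)=\sup_{x\in H}\Big\{\Phi(y)-\Phi(x)+(u,x-y)+\frac\mu2\|x-y\|^2\Big\},
$$

with $G(y,u)=\infty$ if $\Phi(y)=\infty$. With $b=u-\mu y$ this equals $\Psi(y)+\Psi^*(b)-(y,b)$. Hence $G\ge0$, and $G$ vanishes exactly on the feasible pairs. The relaxed problem is to minimize

$$
\hat J(y,u)=J(y,u)+\lambda\,G(y,u) \tag{2.2}
$$

over all of $H\times H$. Its infimum $\hat J^*$ is a lower bound for $J^*$.

We will repeatedly use a change of variables. Given a *center* $y_c\in H$, put

$$
p=y-y_c,\qquad q=\frac{\sqrt\nu\,u-\kappa p}{\chi},\qquad f(p)=\frac1\chi\Big[\sqrt\nu\,\Phi(y_c+p)-\frac\kappa2\|p\|^2\Big]. \tag{2.3}
$$

The function $f$ is convex, and substitution gives

$$
\Gamma(p,q):=f(p)+f^*(q)-(p,q)=\frac{\sqrt\nu}{\chi}\,G(y,u). \tag{2.4}
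$$

In particular, the state equation becomes $q\in\partial f(p)$. For $s>0$, evaluating $\operatorname{prox}_{sf}$ means finding the feasible pair with a prescribed value of $p+sq$. This is one shifted solve, with $\sigma=\chi/(s\sqrt\nu)-\mu$. An evaluation of $\operatorname{prox}_{sf^*}$ is a shifted solve with $1/s$ in place of $s$.

**Lemma 2.1.** *The functional $\hat J$ is convex. For any center,*

$$
\hat J=S(p,q)+\eta_0\chi\,[f(p)+f^*(q)],
$$

*where $S$ is a convex quadratic function whose gradient has Lipschitz constant at most $2\chi^2$.*

*Proof.* By (2.4), the identity holds with $S=J-\eta_0\chi\,(p,q)$. Since $\sqrt\nu\,u=\kappa p+\chi q$ and $\eta_0=\kappa+\chi_0$,

$$
S(p,q)=\Big[\frac12\|C(y_c+p)-y_d\|^2-\frac\omega2\|p\|^2\Big]+\frac12\|\chi q-\chi_0p\|^2 .
$$

Both terms are convex by (1.2). The quadratic form of the Hessian is at most $\chi^2(\|p\|^2+\|q\|^2)-2\chi\chi_0(p,q)$, and $\chi_0\le\chi$. □

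For the rounding we pass to the coordinates $z=(p+q)/2$ and $r=(q-p)/2$. Expanding the squares gives

$$
J_c(y,u):=\frac12\|y-y_c\|^2+\frac\nu2\|u\|^2=\chi\eta\,\big(\|z\|^2+\eta^{-2}\|r\|^2\big). \tag{2.5}
$$

A pair is feasible if and only if $p=\operatorname{prox}_f(2z)$, that is, if $r=R(z)$ with

$$
R(x)=x-\operatorname{prox}_f(2x)=\nabla\rho(x),\qquad\rho(x)=\tfrac12e_f(2x)-\tfrac12\|x\|^2 .
$$

This is Minty's parametrization. Since $(p,q)=\|z\|^2-\|r\|^2$, the monotonicity of $\partial f$ says that $R$ is nonexpansive. We denote by $\Pi(x)$ the feasible pair $(y,u)$ with $z=x$ and $r=R(x)$.

**Lemma 2.2.** *For all $p,q,x_+,x_-\in H$,*

$$
\Gamma(p,q)\ge2[\rho(x_+)-\rho(x_-)]-2(r,x_+-x_-)-\|x_+-z\|^2-\|x_--z\|^2 .
$$

*Equality holds if $p=x_+-R(x_+)$ and $q=x_-+R(x_-)$.*

*Proof.* By the definition of the envelopes,

$$
\begin{aligned}
2\rho(x_+)&=e_f(2x_+)-\|x_+\|^2\le f(p)+\|x_+-p\|^2-\tfrac12\|p\|^2,\\
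-2\rho(x_-)&=e_{f^*}(2x_-)-\|x_-\|^2\le f^*(q)+\|x_--q\|^2-\tfrac12\|q\|^2 .
\end{aligned}
$$

These are equalities if $p=\operatorname{prox}_f(2x_+)$ and $q=\operatorname{prox}_{f^*}(2x_-)$, which are the stated conditions. Add the two lines and insert $p=z-r$, $q=z+r$. □

Now let $(\hat y,\hat u)$ be any pair with $\hat J(\hat y,\hat u)<\infty$. To round it, we choose the center

$$
y_c=\hat y-C^*(C\hat y-y_d). \tag{2.6}
$$

The function $J-J_c$ is concave and is stationary at $(\hat y,\hat u)$. Therefore

$$
J\le J_c+c_0,\qquad c_0:=J(\hat y,\hat u)-J_c(\hat y,\hat u)\ge0, \tag{2.7}
$$

where $c_0\ge0$ because $\|C^*\|\le1$. Let $(z,r)$ be the coordinates of $(\hat y,\hat u)$ for this center, and let $x(t)$ solve

$$
\dot x=\eta^{-1}R(x),\qquad x(0)=z,\qquad -T\le t\le T. \tag{2.8}
$$

Since $R$ is Lipschitz continuous, the solution exists in both time directions.

**Theorem 2.3.** *The feasible pairs $\Pi(x(t))$ satisfy*

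$$
\frac1{2T}\int_{-T}^TJ_c(\Pi(x(t)))\,dt\le\gamma\,\big[J_c(\hat y,\hat u)+\lambda G(\hat y,\hat u)\big]. \tag{2.9}
$$

*Consequently, the mean value of $J$ over these pairs is at most $\gamma\hat J(\hat y,\hat u)$, and*

$$
\hat J^*\le J^*\le\gamma\,\hat J^* . \tag{2.10}
$$

*Proof.* Put $\beta=\eta_0/\eta$. By (2.4), (2.5) and (2.8), inequality (2.9) is equivalent to $X\ge0$, where

$$
X=\|z\|^2+\eta^{-2}\|r\|^2+\beta\,\Gamma(z-r,z+r)-\eta_0\int_{-T}^T\big(\|x\|^2+\|\dot x\|^2\big)\,dt .
$$

Write $x(\pm T)=m\pm d$. Along the flow,

$$
\rho(x(T))-\rho(x(-T))=\eta\int_{-T}^T\|\dot x\|^2dt .
$$

So Lemma 2.2, applied with $x_\pm=x(\pm T)$, gives

$$
\Gamma(z-r,z+r)\ge2\eta\int_{-T}^T\|\dot x\|^2dt-4(r,d)-2\|m-z\|^2-2\|d\|^2 .
$$

Since $a=2\beta\eta^2$, we also have

$$
\eta^{-2}\|r\|^2-4\beta(r,d)\ge-2\beta a\|d\|^2, \tag{2.11}
$$

with equality for $r=ad$. Together these estimates yield

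$$
\frac X\beta\ge\eta\int_{-T}^T\big(\|\dot x\|^2-\|x\|^2\big)dt+\frac1\beta\|z\|^2-2\|m-z\|^2-2(1+a)\|d\|^2 . \tag{2.12}
$$

Next we bound the integral. For $0<T<\pi$ and any $C^1$ curve in $H$,

$$
\int_0^T\big(\|\dot x\|^2-\|x\|^2\big)dt\ge\frac{\cos T\,\big(\|x(0)\|^2+\|x(T)\|^2\big)-2(x(0),x(T))}{\sin T}. \tag{2.13}
$$

Indeed, the right-hand side is the value of the integral for

$$
\bar x(t)=\frac{x(0)\sin(T-t)+x(T)\sin t}{\sin T}.
$$

The difference $x-\bar x$ vanishes at both end points. Its own contribution is nonnegative by Wirtinger's inequality, and the mixed term vanishes because $\ddot{\bar x}+\bar x=0$.

Apply (2.13) to $x(t)$ and to $x(-t)$. With $s=\eta/\sin T=\sqrt{\eta^2+(1+a)^2}$ we obtain

$$
\eta\int_{-T}^T\big(\|\dot x\|^2-\|x\|^2\big)dt\ge2(1+a)\big(\|z\|^2+\|m\|^2+\|d\|^2\big)-4s\,(z,m).
$$

In (2.12) the terms with $d$ now cancel, and there remains

$$
\frac X\beta\ge\Big(2a+\frac1\beta\Big)\|z\|^2-4(s-1)(z,m)+2a\|m\|^2 .
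$$

The product of the two outer coefficients is $4(a^2+\eta^2)$. Hence this form is nonnegative if $0\le s-1\le\sqrt{\eta^2+a^2}$. The first inequality is clear. The second is the triangle inequality for $(\eta,1+a)=(0,1)+(\eta,a)$ in $\mathbb R^2$. This proves (2.9).

The bound for the mean of $J$ follows from (2.7), (2.9) and $c_0\le\gamma c_0$. Taking the infimum over $(\hat y,\hat u)$ gives (2.10). □

Two elementary guarantees are useful for comparison. For $C=I$ and $y_c=y_d$, the estimate $\|R(0)\|\le\|x\|+\|R(x)\|$ shows that the single pair $\Pi(0)$ achieves the factor $1+\eta^{-2}$. For convex energies this factor is 2, and the observation is in substance the relation between resolvents and $K$-functionals in nonlinear interpolation, see Brézis [8]. For $\mu>0$ and arbitrary $C$, the state depends on the control with Lipschitz constant $1/\mu$, so the control $u=0$ achieves the factor $1+\kappa^{-2}$. For limited observation and small $\nu$ this is of order $\nu^{-1}$, whereas $\gamma$ is of order $\nu^{-1/2}$.

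## 3. The method and its cost

We first discretize the flow (2.8). For an integer $n\ge1$ let $\tau=(\tan T)/n$ and $x_0=z$, and compute

$$
x_{\pm(j+1)}=x_{\pm j}\pm\frac\tau\eta\,R(x_{\pm j}),\qquad j=0,\dots,n-1. \tag{3.1}
$$

The feasible pairs $\Pi(x_j)$, $|j|\le n$, are obtained with $2n+1$ shifted solves.

**Lemma 3.1.** *For every pair $(\hat y,\hat u)$ with finite relaxed cost,*

$$
\min_{|j|\le n}J(\Pi(x_j))\le\gamma\,(1+8/n)^2\,\hat J(\hat y,\hat u).
$$

*Proof.* Let $t^*$ minimize $J_c(\Pi(x(t)))$ on $[-T,T]$. We treat $t^*\ge0$; the other case is symmetric. Put $\ell^2=\|x(t^*)\|^2+\|\dot x(t^*)\|^2$.

The vector field $R/\eta$ has Lipschitz constant $1/\eta$, and $T\le\tan T\le\eta$. By Gronwall's inequality, $\|\dot x\|\le e\ell$ on $[0,t^*]$. The local error of an Euler step in this interval is therefore at most $e\ell\tau^2/(2\eta)$. For $j=\lfloor t^*/\tau\rfloor\le n$ it follows that

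$$
\|x_j-x(t^*)\|\le\tfrac12(e-1)\,e\ell\tau+e\ell\tau\le2e\ell\tau .
$$

The map $x\mapsto(x,R(x)/\eta)$ has Lipschitz constant $\sqrt{1+\eta^{-2}}$. By (2.1),

$$
\tau\sqrt{1+\eta^{-2}}=\frac{\sqrt{1+\eta^2}}{(1+a)\,n}\le\frac{\sqrt2}{n}.
$$

Since $2\sqrt2\,e<8$, formula (2.5) gives $J_c(\Pi(x_j))\le(1+8/n)^2J_c(\Pi(x(t^*)))$. The claim follows from (2.9) and (2.7). □

It remains to minimize $\hat J$ to a prescribed relative accuracy. We use the accelerated proximal gradient method of Beck and Teboulle [6], in the form analyzed for Hilbert spaces in [12]. Let $S$ be convex with $L$-Lipschitz gradient, let $F$ be proper, convex and lower semicontinuous, and let $w^*$ minimize $S+F$. With $\bar w_1=w_0$, the iterates

$$
w_j=\operatorname{prox}_{F/L}\Big(\bar w_j-\frac1L\nabla S(\bar w_j)\Big),\qquad\bar w_{j+1}=w_j+\frac{j-1}{j+2}(w_j-w_{j-1})
$$

satisfy

$$
(S+F)(w_n)-(S+F)(w^*)\le\frac{2L\,\|w_0-w^*\|^2}{(n+1)^2}. \tag{3.2}
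$$

Let $\kappa_+=\max\{\kappa,0\}$. The complete method has three steps.

1. If $\omega\ge\kappa_+^2$, let $y_0$ minimize $\|Cy-y_d\|$. Otherwise let $y_0$ be the state for $u=0$.
2. With the center $y_0$, apply $n$ accelerated steps to the splitting of Lemma 2.1, with $L=2\chi^2$ and starting value $(p,q)=(0,0)$. Call the resulting pair $(\hat y,\hat u)$.
3. With the center (2.6), run (3.1) and return the cheapest of the pairs $\Pi(x_j)$.

**Theorem 3.2.** *Assume (1.2) and (1.3). The method uses at most $4n+2$ shifted solves and returns a feasible pair with*

$$
J\le\gamma\,\Big(1+\frac8n\Big)^2\Big(1+\frac{40D^2}{n^2}\Big)\,J^*,\qquad D^2=\frac{1+\kappa^2}{\max\{\omega,\kappa_+^2\}} .
$$

*Thus, for $0<\varepsilon\le1$, the factor $(1+\varepsilon)\gamma$ is reached with $O(\varepsilon^{-1}+D\varepsilon^{-1/2})$ solves. If $\omega=1$ and $\mu\ge0$, then $D^2\le2$ for all $\nu$.*

*Proof.* The three steps take at most $1$, $2n$ and $2n+1$ solves.

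Consider any pair $(y,u)$ with finite value $\hat J$. Let $(p,q)$ be its coordinates for the center $y_0$, and put $v=\sqrt\nu\,u$. Clearly $\|v\|^2\le2\hat J$. We claim that

$$
\max\{\omega,\kappa_+^2\}\,\|p\|^2\le2\hat J . \tag{3.3}
$$

In the first case of step 1, the normal equations give $\omega\|p\|^2\le\|Cp\|^2\le\|Cy-y_d\|^2$.

In the second case $\kappa>0$ and $\Phi(y)-\Phi(y_0)\ge\frac\mu2\|p\|^2$. Taking $x=y_0$ in the definition of $G$ gives $\sqrt\nu\,G\ge\kappa\|p\|^2-(v,p)$. Since $\eta_0\ge2\kappa$ and $G\ge0$,

$$
\hat J\ge\tfrac12\|v\|^2+2\kappa\big[\kappa\|p\|^2-(v,p)\big]=\tfrac12\|v-2\kappa p\|^2 .
$$

Hence $2\kappa\|p\|\le2(2\hat J)^{1/2}$, and (3.3) is proved.

From $\chi q=v-\kappa p$ and $D\ge1$ we now obtain

$$
\chi^2\big(\|p\|^2+\|q\|^2\big)\le2\big[D^2+(1+D)^2\big]\hat J\le10D^2\hat J .
$$

So the convex, lower semicontinuous functional $\hat J$ has bounded sublevel sets and attains its minimum. Applying the last estimate to a minimizer and using (3.2), we get

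$$
\hat J(\hat y,\hat u)\le(1+40D^2/n^2)\,\hat J^*.
$$

Lemma 3.1 and $\hat J^*\le J^*$ complete the proof. □

For $\mu=0$ and $\omega=1$ the only shifts that occur are $\frac12\nu^{-1/2}$, $\nu^{-1/2}$ and $2\nu^{-1/2}$. No linearized or adjoint equation is solved.

## 4. Optimality of the factor

Throughout this section $\mu$, $\nu$ and $\omega$ are fixed. We start with a scalar problem for which (2.10) is sharp.

**Lemma 4.1.** *Let $H=\mathbb R$, $C=1$ and $y_d=0$. There is a strongly convex function $\Psi:\mathbb R\to\mathbb R$ such that, for $\Phi(y)=\frac\mu2y^2+\Psi(y)$, we have $J^*=\gamma\hat J^*>0$.*

*Proof.* Use the center $0$ and put

$$
R(x)=\eta\sqrt{1-\min\{x^2,\sin^2T\}} .
$$

Its Lipschitz constant is $\eta\tan T=\eta^2/(1+a)$, which is less than 1 by (2.1). Hence the points $(x-R(x),\,x+R(x))$ form the graph of an increasing bi-Lipschitz function. Let $f$ be a primitive of this function, and let $\Psi=(\chi/\sqrt\nu)f$, in accordance with (2.3). We have $x^2+\eta^{-2}R(x)^2\ge1$, with equality for $|x|\le\sin T$. So $J^*=\chi\eta$.

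Now round the pair with $z=0$ and $r=a\sin T$. Its center (2.6) is $0$, and the flow is $x(t)=\sin t$. Because $\eta\cos T=(1+a)\sin T$,

$$
x(T)-R(x(T))=-r,\qquad x(-T)+R(x(-T))=r .
$$

Thus Lemma 2.2 holds with equality. So do (2.11), since $d=\sin T$, and (2.13). As $z=m=0$, it follows that $X=0$ in the proof of Theorem 2.3. The relaxed cost of this pair is therefore $\chi\eta/\gamma$. By (2.10) it is minimal. □

We need a version of this example with rational data. Let $j(y,b)=\frac12y^2+\frac\nu2(\mu y+b)^2$ for $y,b\in\mathbb R$.

**Lemma 4.2.** *Let $1\le\gamma'<\gamma$. There exist a maximum $\varphi:\mathbb R\to\mathbb R$ of finitely many affine functions with rational coefficients, rational numbers $\hat y,\hat b$, and positive rational numbers $\alpha_1,\alpha_2,j_0$ such that*

1. *$j(y,b)\ge j_0$ whenever $b\in\partial\varphi(y)$;*
2. *$\Delta:=\alpha_1\alpha_2-[\varphi(\hat y)+\varphi^*(\hat b)-\hat y\hat b]>0$;*
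3. *$\gamma'j_1<j_0$, where $j_1:=j(\hat y,\hat b)+\frac\omega2\alpha_1^2+\frac\nu2(\mu\alpha_1+\alpha_2)^2$.*

*Proof.* First take for $\varphi$ the function $\Psi$ of Lemma 4.1. Let $(\hat y,\mu\hat y+\hat b)$ be the minimizer of $\hat J$ found there. We have the identity

$$
\frac\omega2\alpha_1^2+\frac\nu2(\mu\alpha_1+\alpha_2)^2=\lambda\alpha_1\alpha_2+\frac12\big(\chi_0\alpha_1-\sqrt\nu\,\alpha_2\big)^2 .
$$

Choose $\alpha_1,\alpha_2>0$ such that the last square vanishes and $\alpha_1\alpha_2$ is slightly larger than the gap of the minimizer. Then $\Delta>0$, and $j_1$ is as close to $\hat J^*$ as we wish. So there is a rational $j_0$ with $\gamma'j_1<j_0<J^*$.

Next approximate $\Psi$ locally uniformly by functions $\varphi_k$ of the required form, and approximate $\hat y,\hat b,\alpha_1,\alpha_2$ by rational numbers. The convex function $\Psi(y)-\hat by$ is coercive, so $\varphi_k^*(b_k)\to\Psi^*(\hat b)$ whenever $b_k\to\hat b$. Hence properties 2 and 3 persist for large $k$.

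Suppose that property 1 failed for infinitely many $k$. The offending pairs would be bounded, since $j$ is positive definite. Any limit point would lie on the graph of $\partial\Psi$ and have cost at most $j_0<J^*$, a contradiction. □

The next construction makes the infeasible pair $(\hat y,\hat b)$ feasible by moving it in an additional direction that is hard to find. The cost of this move is essentially the penalty $\lambda G$.

Let $H=\mathbb R\times\mathbb R^N$ with the Euclidean scalar product, write $y=(y_1,y')$, and take

$$
Cy=(y_1,\sqrt\omega\,y'),\qquad y_d=0. \tag{4.1}
$$

Let $P$ be a nonempty compact convex subset of the unit ball of $\mathbb R^N$, with support function $h_P(y')=\max_{w\in P}(w,y')$. For $\delta\ge0$ define the convex functions

$$
\begin{aligned}
\Psi_0(y)&=\varphi(y_1)+\delta\|y'\|,\\
\Psi_P(y)&=\max\big\{\Psi_0(y),\ \varphi(\hat y)+\hat b(y_1-\hat y)+\alpha_2h_P(y')-\alpha_1\alpha_2+\delta\alpha_1\big\}.
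\end{aligned}
$$

The problem with the energy $\Phi_P=\frac\mu2\|\cdot\|^2+\Psi_P$ has the following two properties.

**(A)** *If $P$ contains a unit vector $w$, then $J^*\le j_1$.*

Indeed, at $y=(\hat y,\alpha_1w)$ both entries of the maximum equal $\varphi(\hat y)+\delta\alpha_1$. The vector $b=(\hat b,\alpha_2w)$ is a subgradient of the second entry there, hence of $\Psi_P$. The feasible pair $(y,\mu y+b)$ has cost $j_1$.

**(B)** *If $\alpha_2h_P(y')-\delta\|y'\|<\Delta-\delta\alpha_1$, then $\Psi_P=\Psi_0$ near $y$, and every feasible pair with state $y$ has cost at least $j_0$.*

Indeed, $\hat by_1-\varphi(y_1)\le\varphi^*(\hat b)$ shows that the second entry minus the first is at most

$$
-\Delta+\delta\alpha_1+\alpha_2h_P(y')-\delta\|y'\|<0.
$$

So the first component of any subgradient at $y$ lies in $\partial\varphi(y_1)$, and property 1 applies.

We first consider methods that learn about $\Phi$ through *queries*. A query is either a shifted solve or the choice of a point. The answer consists of the resulting point $y$ and the germ of $\Phi$ at $y$. It thus includes values, subgradients and all existing derivatives, so that linearized and adjoint equations are available too. All other computation is free. The argument by a random hidden direction follows the tradition of Nemirovsky and Yudin [19].

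**Theorem 4.3.** *Let $1\le\gamma'<\gamma$. There is a constant $c>0$ with the following property. Suppose that a possibly randomized method makes at most $k$ queries. Suppose also that, for the data (4.1) and every energy on $\mathbb R^{1+N}$ satisfying (1.2), it returns with probability at least $1/2$ a feasible pair with $J\le\gamma'J^*$. Then*

$$
k\ge\tfrac12e^{cN}-1 .
$$

*Proof.* Take $\delta=\Delta/(2\alpha_1)$ and $P=\{w\}$, where $w$ is uniformly distributed in $\{\pm N^{-1/2}\}^N$. For a fixed $y$, the hypothesis of (B) can fail only if $(w,y')>(\delta/\alpha_2)\|y'\|$. By Hoeffding's inequality this has probability at most $e^{-cN}$, with $c=\delta^2/(2\alpha_2^2)$.

Fix the random choices of the method and run it on the energy $\frac\mu2\|\cdot\|^2+\Psi_0$. This determines at most $k$ query points and one output state, none of which depends on $w$. With probability at least $1-(k+1)e^{-cN}$, all of them satisfy the hypothesis of (B).

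In that event the method receives the same answers for $\Phi_P$. For shifted solves this holds because a local minimizer of a strongly convex function is its unique minimizer. So the output is also the same. By (B) it is infeasible or has cost at least $j_0$, whereas $\gamma'J^*\le\gamma'j_1<j_0$ by (A).

Averaging over $w$ and the random choices gives $\frac12\le(k+1)e^{-cN}$. □

The threshold stays the same when the energy is given explicitly. We call an energy on a Euclidean space *LP-representable* if it is proper and is given in the form

$$
\Phi(y)=\frac\mu2\|y\|^2+\min_\zeta\{c^T\zeta:\ Ay+B\zeta\le b\}
$$

with rational matrices and vectors.

**Theorem 4.4.** *Let $\mu$, $\nu$ and $\sqrt\omega$ be fixed rational numbers satisfying (1.3). Consider (1.1) with an LP-representable energy and rational data $C$, $y_d$ satisfying (1.2).*

1. *For every fixed $\gamma'>\gamma$, a feasible pair with $J\le\gamma'J^*$ can be computed in polynomial time.*
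2. *For every fixed $\gamma'$ with $1\le\gamma'<\gamma$, this task is NP-hard.*

*Proof.* For the first part, suppose that $\sqrt\nu$, $\eta$ and $\eta_0$ are rational. Then all coefficients in the method of Section 3 are rational, and a fixed $n$ suffices. Each shifted solve is a convex quadratic program, which can be solved exactly in polynomial time [15]. A fixed number of them takes polynomial time.

In general, increase $\nu$ slightly to make $\sqrt\nu$ rational. This changes $J$ by a factor close to 1. Then decrease $\mu$ slightly to make $\eta$ rational. If $\omega>0$, decrease $\omega$ slightly to make $\eta_0$ rational; if $\omega=0$, then $\eta_0=\eta-1/\eta$ is rational already. Conditions (1.2) and (1.3) remain valid, and $\gamma$ depends continuously on the parameters.

For the second part we use the hardness of Label Cover, which follows from the PCP theorem [3] and parallel repetition [23]. An instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of the left end point to that of the right one. For each $\varepsilon_0>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish the following two cases:

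- some labeling satisfies all edges;
- no labeling satisfies more than a fraction $\varepsilon_0$ of the edges.

We turn an instance into a polytope of large or small radius. The hardness of norm maximization over polytopes is known, see Brieden [9]; we include the short reduction. By repeating all edges equally often, we may assume that their number $M$ is a square. Consider the vectors $x=(x_{e,i})$, $i\in\Sigma$, such that

- $x_{e,i}\ge0$ and $\sum_ix_{e,i}\le1$ for each $e$;
- the vectors $x_e$ agree for edges with the same left end point;
- the image measures of $x_e$ under $\pi_e$ agree for edges with the same right end point.

Let $P$ be the set of all $x/\sqrt M$. It is a rational polytope in the unit ball, and it contains $0$. A labeling that satisfies all edges gives a unit vector in $P$.

Conversely, any such $x$ assigns a subprobability vector to each vertex. Label the vertices independently according to these vectors, placing the missing mass arbitrarily. Then the edge $e$ is satisfied with probability at least $\sum_ix_{e,i}^2$. In the second case, $P$ therefore lies in the ball of radius $\sqrt{\varepsilon_0}$.

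Take $\delta=0$ and the data (4.1). Linear programming duality expresses $h_P$ as a minimum, so $\Phi_P$ is LP-representable with polynomial size. In the first case, $J^*\le j_1$ by (A).

Every feasible pair with $J<j_0$ satisfies $\|y'\|\le B_0$, with a constant $B_0$ independent of $P$ and $N$. For $\omega>0$ this is immediate. Otherwise $\mu>0$, and it follows from $\nu\|u'\|^2\le2j_0$ and $\|u'-\mu y'\|\le\alpha_2$. The latter holds because $\Psi_P$ is $\alpha_2$-Lipschitz in $y'$.

Choose $\varepsilon_0$ with $\alpha_2\sqrt{\varepsilon_0}\,B_0<\Delta$. In the second case, (B) then excludes all feasible pairs with $J<j_0$. Since $\gamma'j_1<j_0$, a feasible pair with $J\le\gamma'J^*$ distinguishes the two cases. □

## 5. Problems from optimal control

We first return to the problem of [24]. There $H$ is a finite element space with the $L^2$ scalar product, $C=I$, and $\Phi(y)=\frac12\|y\|_{H^1(\Omega)}^2$. Take $\mu=0$ and expand in the eigenvectors of the stiffness matrix relative to the mass matrix. Let $s/\sqrt\nu$ be an eigenvalue and $d$ the corresponding coefficient of $y_d$. Its contributions to $J^*$ and $\hat J^*$ are, respectively,

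$$
\frac{d^2s^2}{2(1+s^2)}\qquad\text{and}\qquad\frac{d^2s^2}{2(1+s+s^2)}.
$$

The quotient of the second by the first is $(1+s^2)/(1+s+s^2)\ge2/3$. This is exactly the Rayleigh quotient on the kernel of the constraint that is bounded in Lemma 4.1 of [24]. That coercivity estimate can thus be read as $\hat J^*\ge\frac23J^*$. In this form it extends to all convex energies, with $\arctan(3/4)$ in place of $2/3$.

The results of Sections 2 and 3 apply with $\mu=0$ to every convex energy that is proper and lower semicontinuous on $L^2(\Omega)$, provided that $\omega>0$. They also apply to its restriction to any finite element space that meets its domain. Examples are the $p$-Laplacian, total variation, and obstacle, contact and Tresca friction problems. No uniform ellipticity or mesh regularity is needed. For the Allen–Cahn equation $-\epsilon^2\Delta y+y^3-y=u$ we may take $\mu=-1$, whatever the interface width $\epsilon$.

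Control on a subdomain or on the boundary is covered if the state is observed in the same place. Let $B:V\to H$ be a bounded restriction or trace operator on a Hilbert space $V$. Let $\Phi_V$ be proper, convex and lower semicontinuous, with $\Phi_V+\|B\cdot\|^2$ coercive. Then $\Phi(y)=\min\{\Phi_V(v):Bv=y\}$ is admissible with $\mu=0$. Moreover, $u\in\partial\Phi(y)$ if and only if $y=Bv$ for some $v$ with $B^*u\in\partial\Phi_V(v)$.

Table 5.1 lists some values of (1.5). For $\omega=0$ and $\nu\to0$ we have $\eta_0=2\kappa$ and $T\to\pi/4$, so that $\gamma\sim1/(\pi\mu\sqrt\nu)$.

**Table 5.1.** *The optimal factor $\gamma$.*

| $\kappa=\mu\sqrt\nu$ | $-3/4$ | $0$ | $1/100$ | $3/4$ | $15/8$ |
|---|---|---|---|---|---|
| full observation, $\omega=1$ | 3.108 | 1.554 | 1.543 | 1.143 | 1.036 |
| limited observation, $\omega=0$ | – | – | 32.4 | 1.198 | 1.039 |

Finally we look more closely at the discrete obstacle problem, where knowledge of the linear part gives a stronger relaxation. Let $M_h$ be the mass matrix, which defines the scalar product of $H$. Let $K_h$ be a symmetric stiffness matrix such that $K_h-\mu M_h$ is positive semidefinite, with $\mu\ge0$, and let $C=I$. The state equation is

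$$
K_hy=M_hu+g+\xi,\qquad y\ge\psi,\qquad\xi\ge0, \tag{5.1}
$$

together with $\xi^T(y-\psi)=0$. Consider the quadratic program

$$
\text{Minimize}\quad J(y,u)+\lambda\,\xi^T(y-\psi)\quad\text{subject to (5.1)}, \tag{5.2}
$$

where now $\lambda=\nu\mu+\sqrt{\nu^2\mu^2+\nu}$. Its objective is coercive on the set (5.1), so it has a minimum $Q^*$.

**Theorem 5.1.** *The program (5.2) is convex and has the following properties.*

1. *We have $Q^*\le J^*\le\gamma Q^*$. Rounding a solution by (2.6) and (3.1) gives a feasible pair with $J\le\gamma(1+8/n)^2Q^*$.*
2. *Suppose that $(y,u,\xi)$ satisfies the state equation. Suppose also that there are vectors $w,\zeta$ and a number $\lambda'\in[0,\lambda]$ with*

$$
\begin{gathered}
K_hw=M_h(y-y_d)-\zeta,\qquad \nu u+w=0,\qquad\xi^Tw=0,\qquad\zeta^T(y-\psi)=0,\\
w\ge-\lambda'(y-\psi),\qquad\zeta\ge-\lambda'\xi .
\end{gathered}
$$

*Then $Q^*=J^*$, and $(y,u,\xi)$ solves (5.2). It is the only solution if $\lambda'<\lambda$.*

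*Proof.* On increments with $K_h\delta y=M_h\delta u+\delta\xi$, define

$$
E_{\lambda'}=\tfrac12\|\delta y\|^2+\tfrac\nu2\|\delta u\|^2+\lambda'\,\delta\xi^T\delta y .
$$

For $\lambda'\ge0$,

$$
E_{\lambda'}\ge\big(\tfrac12+\lambda'\mu\big)\|\delta y\|^2-\lambda'(\delta y,\delta u)+\tfrac\nu2\|\delta u\|^2 .
$$

Since $\lambda^2=\nu(1+2\lambda\mu)$, this form is positive semidefinite for $\lambda'=\lambda$ and positive definite for $0\le\lambda'<\lambda$. In particular, (5.2) is convex.

The energy is $\frac12y^TK_hy-g^Ty$, restricted to $y\ge\psi$. For a triple satisfying (5.1), the expression under the supremum defining $G$ equals, for $x\ge\psi$,

$$
-\xi^T(x-y)-\tfrac12(x-y)^T(K_h-\mu M_h)(x-y)\le\xi^T(y-\psi).
$$

So the objective of (5.2) is at least $\hat J(y,u)$. It equals $J$ on feasible pairs. Part 1 now follows from Theorem 2.3 and Lemma 3.1.

For part 2, let $(\tilde y,\tilde u,\tilde\xi)=(y+\delta y,u+\delta u,\xi+\delta\xi)$ satisfy (5.1). The assumed equations give

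$$
J(\tilde y,\tilde u)-J(y,u)=E_0+w^T\tilde\xi+\zeta^T(\tilde y-\psi).
$$

By the assumed inequalities, the right-hand side is at least

$$
E_0-\lambda'\big[\tilde\xi^T(y-\psi)+\xi^T(\tilde y-\psi)\big]=E_{\lambda'}-\lambda'\,\tilde\xi^T(\tilde y-\psi).
$$

Hence the objective of (5.2) at the new triple is at least $J(y,u)+E_{\lambda'}$. □

With $\mu$ the first Dirichlet eigenvalue, the hypotheses of part 2 hold whenever the global optimality test of Ahmad Ali, Deckelnick and Hinze [2, Theorem 4.2] succeeds. The constant $\lambda$ appears in their test, and the last computation is theirs, extended to triples that violate complementarity. Their test has to be supplied with the right stationary point. Theorem 5.1 shows that one convex quadratic program finds this point whenever the test holds strictly. In every other case, the same program determines $J^*$ up to the factor $\gamma$.

## 6. Concluding remarks

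The robustness with respect to $h$ and $\nu$ found in [24] persists for global minimization under nonlinear variational state equations, up to a constant factor in the cost. For convex energies and full observation this factor is $1/\arctan(3/4)$. For limited observation the best factor grows like $\nu^{-1/2}$. So no method can be both efficient and robust on the whole class, although robust preconditioners exist for linear problems with limited observation [17].

The lower bounds concern the class (1.2) as a whole. The hard energies are not discretizations of a fixed differential operator, and better factors for particular equations are not excluded. We have counted exact shifted solves and have not analyzed the effect of inexact ones. Control constraints are not covered, because the flow (2.8) does not preserve them.
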